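# Stein-Bets: Exact Confidence Sets Exist Precisely for Algebraic Parameters, and They Can Be Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Betting yields confidence intervals for a bounded mean whose coverage equals the nominal level for every distribution and sample size, and whose width is asymptotically optimal. We determine how far this phenomenon extends. A smooth function of bounded moments admits exact and consistent confidence sets if and only if its level sets are algebraic. When such sets exist, they can be made asymptotically efficient outside a lower-dimensional singular set. The construction bets on every $k$ observations using the remaining ones, with stakes that solve Stein's equation for a target wealth. It gives exact coverage and the optimal width for variances, regression coefficients and the nonparametric Behrens–Fisher problem. In contrast, every exact confidence set for a correlation $\rho$ contains $-\rho$ as often as it contains $\rho$. Finally, for an arbitrary hypothesis about a bounded mean vector, we characterize the local power functions attainable by exact tests, including at singular points.

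## 1 Introduction

A conservative confidence interval leaves part of its error probability unspent. Given i.i.d. observations $X_1,\dots,X_n$ from an unknown distribution $P$, we call a possibly randomized confidence set $C_n$ for a parameter $\theta(P)$ *exact* if

$$
\mathbb P\{\theta(P)\in C_n\}=1-\delta\qquad\text{for every }P. \tag{1}
$$

Voráček and Orabona [1] connected this property to betting. A fair game that always ends with wealth $0$ or $1/\delta$ gives exact coverage, and their STaR-Bets algorithm steers the wealth toward these two values. For a bounded mean, Orabona [2] has since combined (1) with the width given by the central limit theorem.

The mean is special, because fixing it puts a linear constraint on $P$. Fixing a variance, a regression coefficient or a correlation leaves a curved, infinite-dimensional family, and (1) must hold on all of it. This raises two questions. Which parameters have useful exact confidence sets? And how much width does exactness cost? Together they form a nonparametric version of the problem of similar regions of Neyman and Pearson [3].

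**Contributions.** We answer both questions for smooth functions of bounded moments. Exact and consistent sets exist precisely when every level set of the parameter is algebraic, and then exactness costs nothing asymptotically, away from singular points (Theorem 6).

The positive direction uses a new algorithm, Stein-Bets, which works on any sample space. It turns an unbiased estimating equation in $k$ observations into an exact test that approximates the Wald test (Theorem 4 and Corollary 5). This also gives a dichotomy for general parameters: either every exact test is powerless, or some exact test is efficient outside a proper algebraic subset of the null (Theorem 7).

At singular points exactness can have a price. We determine it by showing that the attainable local power is governed by the ideal of the tangent cone (Theorem 8).

## 2 Related Work

Fixed-horizon testing by betting goes back to Cover [4]. For bounded means, it was developed by Waudby-Smith and Ramdas [5] and sharpened by target recalculation in [1]. Finite-sample valid intervals with the Gaussian width are due to Romano and Wolf [6]. This width is also attained by Gaffke's interval [7] and, with validity under martingale dependence, by the bets of Martinez-Taboada and Ramdas [8].

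The closest work is LOOT-Bets [2], which builds on Zhu and Duchi [9] and Hoeffding [10]. It bets on each observation using all the others, and it is exact and efficient for a scalar mean. Our game is the leave-$k$-out version of that game. The stakes in [2] have a closed form tailored to the mean. Ours come from Stein's equation for normal approximation [11], which lets us treat nonlinear hypotheses.

For other parameters, Schlag [12] obtains finite-sample tests by pairing and randomizing observations, which generally loses efficiency. Studentized permutation tests [13] are exact when two samples have the same distribution, but only asymptotically valid when just the parameter is fixed. Derumigny, Girard and Guyonvarch [14] give regression intervals that are valid in finite samples and exact in the limit.

The connection between exact tests and algebra is classical. For exponential families with polynomial constraints, Wijsman [15] built similar tests by applying differential operators to compactly supported functions, and Linnik [16] studied them through ideals of analytic functions. The approximating Gaussian tests in Appendix C are of Wijsman's type. The fact that power is a polynomial in $P$ is also well known, and McCormack [17] uses it to study unbiased multinomial tests. Zhang, Ramdas and Wang [18] characterize the existence of nontrivial exact p-values when the hypotheses are polytopes. Our contribution is to show that polynomial identities are the only obstruction, even when we ask for optimal power without a parametric model.

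## 3 A Two-Coin Betting Game

In each round we see two possibly dependent coin tosses $(Y,Z)$ with unknown biases $(p,q)$. A payoff may depend on several rounds. Call it *fair* if its expectation is exactly zero for every distribution in the null.

**Scenario 1, $q=p$:** The payoff $Z_1-Y_1$ is fair, and we are testing a mean.

**Scenario 2, $q=p^2$:** No nonzero payoff on one round is fair, but $(Z_1+Z_2)/2-Y_1Y_2$ is. Let $v=\operatorname{Var}(Z-2pY)$. Averaging this payoff over disjoint pairs gives variance $(v+2p^2(1-p)^2)/n$, while averaging over all pairs gives about $v/n$.

**Scenario 3, $q=e^{-p}$:** No nonzero polynomial vanishes on this curve. As a result, a fair payoff also has expectation zero under every alternative.

**Scenario 4, $2q-1=\sqrt p$:** We can build a fair payoff from $(2q-1)^2-p$. However, every fair payoff remains fair on the other branch, $2q-1=-\sqrt p$.

So fair payoffs correspond to polynomial equations, and they cannot separate the null from other solutions of those equations. Moreover, betting on disjoint groups loses information. The next section proves the first observation, and Section 5 addresses the second.

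## 4 Exact Tests and Confidence Sets by Betting

Fix $\delta\in(0,1)$. We write $G$ for a standard normal variable or vector, $\phi$ for its density, and $z$ for the normal $(1-\delta/2)$-quantile.

A *test* is a measurable function $\psi$ of the sample with values in $[0,1]$. It rejects when $\xi<\psi$, where $\xi$ is an independent uniform variable. It is *exact* for a null $\mathcal P_0$ if $P^n\psi=\delta$ for all $P\in\mathcal P_0$. Exact tests $\psi_{n,c}$ of the hypotheses $\theta=c$ give the exact set

$$C_n=\{c:\psi_{n,c}\le\xi\}.$$

Conversely, an exact set gives exact tests $\psi_{n,c}=\mathbb P\{c\notin C_n\mid X_1,\dots,X_n\}$.

**Definition 1.** The sets $C_n$ are *consistent* if $\mathbb P\{c\in C_n\}\to0$ for every $P$ and every $c\ne\theta(P)$. Suppose that $\theta$ has influence function $\dot\theta$ at $P$, with $\sigma^2=P\dot\theta^2>0$. The sets, or the tests, are *efficient at $P$* if

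$$
\psi_{n,\theta(P)}-\mathbf 1\Big\{\Big|n^{-1/2}\sum_i\dot\theta(X_i)\Big|>z\sigma\Big\}\to0\quad\text{in probability}.
$$

By contiguity, an efficient test has the local power of the Wald test, which is optimal among asymptotically unbiased tests [19].

A *kernel of order $k$* is a bounded symmetric measurable function $f$ of $k$ observations. We call $P\mapsto P^kf$ a *polynomial*. Its influence function is

$$\dot f(x)=k\big(P^{k-1}f(x,\cdot)-P^kf\big).$$

Below, $\operatorname{avg}_A$ averages over all $k$-element subsets $A$ of $\{1,\dots,n\}$, and $X_{-A}$ denotes the observations outside $A$.

**Proposition 1.** *Let $P^kf=0$ on $\mathcal P_0$, let $\ell$ be bounded and measurable, and define the wealth*

$$W=1+\operatorname{avg}_A\,\ell(X_{-A})f(X_A).$$

*If $0\le W\le1/\delta$ on every sample, then $\delta W$ is an exact test.*

*Proof.* The stake $\ell(X_{-A})$ is independent of the payoff $f(X_A)$. Hence $\mathbb EW=1$ under the null. ∎

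Comparing $\delta W$ with $\xi$ is the last-round bet of [1], after which the wealth is $0$ or $1/\delta$.

### 4.1 Exactness Extends to the Zariski Closure

Suppose that the observations lie in a compact set $K\subset\mathbb R^d$ whose convex hull has nonempty interior $\Omega_0$. Write $\mu(P)$ for the mean. Higher moments can be included as extra coordinates.

For $M\subset\Omega_0$, let $I(M)$ be the ideal of real polynomials vanishing on $M$. The set of their common zeros is the *Zariski closure* of $M$.

**Lemma 2.** *Let $\psi$ be exact for the null $\mu\in M$, and let $P$ be any distribution on $K$. Let $\nu_1,\dots,\nu_d$ be finite signed measures on $K$ of total mass zero with $\int x\,d\nu_j=e_j$. Then the polynomial*

$$
m\mapsto\Big(P+\sum_j(m-\mu(P))_j\,\nu_j\Big)^n\psi-\delta
$$

*belongs to $I(M)$. In particular, $P^n\psi=\delta$ whenever $\mu(P)$ is in the Zariski closure of $M$.*

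*Proof.* Fix $m\in M$ and let $Q$ be the signed measure in parentheses. It has mass one and mean $m$. Since $m\in\Omega_0$, for small $\epsilon>0$ there is a distribution $P'$ on $K$ such that

$$R=\epsilon\,|Q|/|Q|(K)+(1-\epsilon)P'$$

has mean $m$. For all small $s\ge0$, the measure $(1-s)R+sQ$ is nonnegative and belongs to the null. Thus the polynomial $s\mapsto((1-s)R+sQ)^n\psi$ is identically $\delta$. Taking $s=1$ proves the first claim.

The measures $\nu_j$ exist because $K$ affinely spans $\mathbb R^d$. Evaluating at $m=\mu(P)$ gives the second claim. ∎

**Corollary 3.** *Let $\rho(P)$ be the correlation of $(Y,Z)\in[0,1]^2$. For every $n$, every exact confidence set for $\rho$, and every $P$ with a density,*

$$\mathbb P\{-\rho(P)\in C_n\}=1-\delta.$$

*Proof.* Take $X=(Y,Z,Y^2,Z^2,YZ)$. No hyperplane carries the law of $X$, so $\mu(P)\in\Omega_0$. Let $c=-\rho(P)$, and let $M$ consist of the points of $\Omega_0$ with correlation $c$. Replacing $Z$ by $1-Z$ shows that $M$ is nonempty. The polynomial map

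$$\Lambda(a,b,s,t)=(a,\ b,\ a^2+s^2,\ b^2+t^2,\ ab+cst)$$

sends the nonempty open set $\{s,t>0\}\cap\Lambda^{-1}(\Omega_0)$ into $M$. Hence $F\circ\Lambda\equiv0$ for every $F\in I(M)$. Since $\mu(P)$ is a value of $\Lambda$ with $t<0$, Lemma 2 applies. ∎

## 5 Stein-Bets Algorithm

We first derive the stakes informally. The sample space is now arbitrary. Fix a kernel $f$ of order $k$ with $|f|\le1$, and define

$$
U=\operatorname{avg}_A f(X_A),\qquad \bar f_i=\operatorname{avg}_{A\ni i}f(X_A),\qquad V=\frac{k^2}{n}\sum_i(\bar f_i-U)^2.
$$

The classical results of Hoeffding [20] and Sen [21] give

$$
\sqrt n\,(U-P^kf)=n^{-1/2}\sum_i\dot f(X_i)+o_P(1),\qquad V=P\dot f^2+o_P(1). \tag{2}
$$

Let $U^{-A}$ and $V^{-A}$ be the same statistics computed from $X_{-A}$. For a function $b$ to be chosen, consider the gain

$$
\Gamma=\sqrt n\,\operatorname{avg}_A f(X_A)\,b(\sqrt n\,U^{-A},V^{-A}). \tag{3}
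$$

Removing a group with a large payoff tends to lower $U$. A Taylor expansion that accounts for this effect gives

$$\Gamma\approx y\,b(y,V)-V\,\partial_yb(y,V),\qquad y=\sqrt n\,U.$$

If $b(y,v)=u(y/\sqrt v)/\sqrt v$, the right side is $Tu(T)-u'(T)$, where $T$ is the studentized statistic. So, to finish with a target wealth $\psi_0(T)/\delta$, we should solve

$$
t\,u(t)-u'(t)=\psi_0(t)-\delta. \tag{4}
$$

This is Stein's equation. It has a bounded solution exactly when $\mathbb E\psi_0(G)=\delta$.

Crucially, after regularization the Taylor approximation is uniform over all samples. We can therefore keep the wealth in $[0,1/\delta]$ by slightly shrinking the stakes. Shrinking the stakes preserves fairness, whereas clipping the wealth would not.

> **Algorithm 1: Testing with Stein-Bets**
>
> **Require:** a sample of size $n$, a kernel $f$ of order $k$ with $|f|\le1$, and $\delta$. If $n<2k$, return $\psi=\delta$.
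>
> 1. Set $\tau=n^{-1/10}$ and $\psi_0(t)=\min\{1,(|t|-a)_+/\tau\}$, with $a\in[z-\tau,z]$ chosen so that $\mathbb E\psi_0(G)=\delta$.
> 2. Set $u(t)=\phi(t)^{-1}\int_t^\infty(\psi_0(s)-\delta)\phi(s)\,ds$.
> 3. Compute $\Gamma$ from (3) with $b(y,v)=u\big(y/\sqrt{v+\tau^2}\big)/\sqrt{v+\tau^2}$.
> 4. Set $\epsilon=\min\{1,B_k\tau/(\delta(1-\delta))\}$, where $B_k$ is the constant in (8).
> 5. Return $\psi=\delta+(1-\epsilon)\Gamma$.

**Theorem 4.** *Algorithm 1 returns an order-invariant test that is exact for $\{P:P^kf=0\}$ at every sample size. Moreover, let $T=\sqrt n\,U/\sqrt{V+\tau^2}$. On every sample of size $n\ge2k$,*

$$
|\psi-\psi_0(T)|\le C\Big(\tau+\frac{\tau^2}{\tau^2+V+nU^2}\Big), \tag{5}
$$

*where $C$ depends only on $k$ and $\delta$.*

The proof is in Appendix A. Inverting these tests gives the Wald interval, up to a vanishing relative error.

**Corollary 5.** *Let $f_c=\sum_{j=1}^q a_j(c)f^{(j)}$ for $c\in\mathbb R$, where the $f^{(j)}$ are kernels of order $k$, the $a_j$ are bounded and differentiable, and $|f_c|\le1$. Suppose that $P^kf_{\theta(P)}=0$ for every $P$. Then applying Algorithm 1 to each $f_c$ gives an exact confidence set $C_n$.*

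*Fix $P$, and write $\theta=\theta(P)$ and $m(c)=P^kf_c$. Assume that $m'(\theta)\ne0$, that $|m|$ is bounded away from zero outside each neighborhood of $\theta$, and that $\dot\theta=-\dot f_\theta/m'(\theta)$ has variance $\sigma^2>0$. Put $\hat\theta=\theta+n^{-1}\sum_i\dot\theta(X_i)$. For every $\gamma>0$, with probability tending to one,*

$$
\Big\{c:|c-\hat\theta|\le\frac{(z-\gamma)\sigma}{\sqrt n}\Big\}\subset C_n\subset\Big\{c:|c-\hat\theta|\le\frac{(z+\gamma)\sigma}{\sqrt n}\Big\}.
$$

### 5.1 Which Parameters Have Exact Confidence Sets

We can now state the main result, in the setting of Section 4.1.

**Theorem 6.** *Let $\Omega\subset\Omega_0$ be open, and let $g:\Omega\to\mathbb R$ be continuously differentiable with nonvanishing gradient. Consider $\theta(P)=g(\mu(P))$ for all distributions on $K$ with mean in $\Omega$, and write $M_c=\{g=c\}$. The following are equivalent.*

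*(a) There is a consistent sequence of exact confidence sets for $\theta$.*

*(b) Every $M_c$ is the zero set in $\Omega$ of a polynomial.*

*(c) There are sets $N_c\subset M_c$ of dimension at most $d-2$, and a consistent sequence of exact, order-invariant confidence sets that is efficient at every $P$ with $\sigma>0$ and $\mu(P)\notin N_{\theta(P)}$.*

Here $\dot\theta(x)=\nabla g(\mu)\cdot(x-\mu)$, and each nonempty $M_c$ has dimension $d-1$.

A related dichotomy holds on any sample space. Say that a null is a *hypersurface at $P$ with normal $\dot\theta\ne0$* if the scores of its quadratic-mean differentiable paths through $P$ have closed linear span $\{\dot\theta\}^\perp$ in $L_0^2(P)$. This is the usual situation for a level set of a regular parameter.

**Theorem 7.** *Let $\mathcal P$ consist of all distributions equivalent to a fixed probability measure, and let $\mathcal P_0\subset\mathcal P$ be nonempty. One of the following holds.*

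*(a) Every exact test, at every sample size, has power $\delta$ throughout $\mathcal P$.*

*(b) There are a polynomial $H$, not identically zero on $\mathcal P_0$, and one sequence of exact tests that is efficient at every $P\in\mathcal P_0$ where $H(P)\ne0$ and the null is a hypersurface.*

Thus a single exact test with nonconstant power, however weak, suffices to obtain efficient ones. Both theorems are proved in Appendix B.

### 5.2 The Price of Exactness at Singular Points

Let $M\subset\Omega_0$ be arbitrary, and let $P$ have mean in $M$ and nonsingular covariance. After an affine change of coordinates, its mean is $0$ and its covariance is the identity. Consider the local alternatives

$$dP_{n,h}=(1+h\cdot x/\sqrt n)\,dP,\qquad h\in\mathbb R^d,$$

which have mean $h/\sqrt n$.

Let $J_r$ be the space of degree-$r$ parts of those polynomials in $I(M)$ that have no terms of lower degree. Then $J=\bigoplus_rJ_r$ is an ideal, the *ideal of the tangent cone* of $M$ at $0$.

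**Theorem 8.** *There are exact tests $\psi_n$ of $\mu\in M$ with $P_{n,h}^n\psi_n\to\pi(h)$ for every $h$ if and only if both of the following hold:*

*(i) $\pi(h)=\mathbb E\psi_\infty(G+h)$ for some measurable $\psi_\infty:\mathbb R^d\to[0,1]$;*

*(ii) for every $r\ge0$, the degree-$r$ term in the Taylor series of $\pi-\delta$ at $0$ belongs to $J_r$.*

Condition (i) constrains all tests, so condition (ii) is the entire local price of exactness. The proof is in Appendix C.

## 6 Examples

**Ratios of polynomials.** Suppose that $\theta=P^kf^{(1)}/P^kf^{(2)}$ with nonzero denominator, and scale both kernels to be bounded by one. Corollary 5 applies with

$$f_c=\frac{f^{(1)}-cf^{(2)}}{\sqrt{2(1+c^2)}}.$$

It gives exact coverage everywhere and the Wald width wherever $\sigma>0$. For bounded data this covers variances, Gini coefficients and squared correlations. By Cramer's rule it also covers each least-squares coefficient, without assuming a linear or homoskedastic model. Kendall's tau needs no bound on the data.

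**Nonparametric Behrens–Fisher problem.** Let $\theta=\mathbb P\{Y<Y'\}+\frac12\mathbb P\{Y=Y'\}$ for independent draws from two arbitrary populations. If the population label is treated as part of the observation, $\theta$ is a ratio of polynomials of order two. The resulting tests are order-invariant and exact for every label probability. By completeness of the binomial family, they are also exact for fixed group sizes. For binary outcomes, $2\theta-1$ is the difference of the two proportions.

**A singularity with no price.** For $M=\{\mu_1\mu_2=0\}$, the ideal $J$ is generated by $h_1h_2$. By Theorem 8, every Gaussian test with rejection probability $\delta$ on both axes has exact nonparametric counterparts with the same limiting power.

**A singularity with a price.** Let $K=[-1,1]^2$, let $P$ be uniform on its vertices, and let $g(\mu)=\mu_2-|\mu_1|^{4/3}$. This parameter satisfies Theorem 6(b). Its zero level set is the curve $(t^3,t^4)$. On this curve, the monomials of degree at most two give distinct powers of $t$ below nine, and all other monomials give powers of at least nine. Hence $J_2=\{0\}$. The Wald power has a nonzero quadratic term, so no exact tests are efficient at $P$. The exceptional sets in Theorem 6 therefore cannot be removed.

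**Conclusions:** For smooth functions of bounded moments, exact coverage is an algebraic property, and it is asymptotically free at nonsingular points. Our impossibility results concern equality in (1) and do not exclude conservative intervals. Our sets are randomized and need not be intervals in finite samples, and the tests in Theorem 8 may depend on the base point $P$. We have neither optimized the rate in (5) nor evaluated the algorithm empirically. Finding stakes that are competitive in small samples remains open.

## A Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.*

**Bounds on the stakes.** The function $u$ is odd and solves (4). For $t>0$, the Mills ratio satisfies

$$1-t^{-2}\le t\,\mathbb P\{G>t\}/\phi(t)\le1.$$

Since $\psi_0-\delta$ takes values in $[-\delta,1-\delta]$, it follows that

$$
-\delta\le t\,u(t)\le1-\delta\qquad\text{for all }t. \tag{6}
$$

By (4), $|u'|\le1$. For $|t|\ge z+\tau$ we have $\psi_0(t)=1$, and the Mills bounds give $|u'(t)|\le t^{-2}$. Thus $|u'(t)|\le C/(1+t^2)$.

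The standard bound for Stein's equation [11, Lemma 2.4] is $\|u''\|_\infty\le2\|\psi_0'\|_\infty\le2/\tau$. Differentiating (4) gives $|u+tu'|=|u''+\psi_0'|\le3/\tau$. With $s=\sqrt{v+\tau^2}\ge\tau$ and $t=y/s$, we have

$$
\partial_yb=\frac{u'(t)}{s^2},\qquad \partial_y^2b=\frac{u''(t)}{s^3},\qquad \partial_vb=-\frac{u(t)+tu'(t)}{2s^3}.
$$

All three are bounded in absolute value by $2\tau^{-4}$, with second derivatives understood almost everywhere.

**Removing a group.** Here every $O(\cdot)$ depends only on $k$ and is uniform over samples. Fix $A$ and let $A'$ be a uniformly random $k$-element subset. The identity

$$\mathbf 1\{A'\cap A=\emptyset\}=1-\sum_{i\in A}\mathbf 1\{i\in A'\}$$

holds unless $|A'\cap A|\ge2$, which has probability $O(n^{-2})$. Multiply by $f(X_{A'})-U$, average over $A'$, and divide by $\mathbb P\{A'\cap A=\emptyset\}=1-O(1/n)$. This gives

$$U^{-A}-U=-\frac kn\sum_{i\in A}(\bar f_i-U)+O(n^{-2}).$$

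The numbers $\bar f_i$ average to $U$, so

$$
\operatorname{avg}_Af(X_A)(U^{-A}-U)=-\frac{k^2}{n^2}\sum_i\bar f_i(\bar f_i-U)+O(n^{-2})=-\frac Vn+O(n^{-2}). \tag{7}
$$

Removing $A$ changes each $\bar f_i$ with $i\notin A$ by $O(1/n)$. Hence $V^{-A}-V=O(1/n)$.

**The final wealth.** With $y=\sqrt n\,U$, Taylor's formula gives

$$b(\sqrt n\,U^{-A},V^{-A})=b(y,V)+\sqrt n\,(U^{-A}-U)\,\partial_yb(y,V)+O(\tau^{-4}/n).$$

Insert this into (3) and use (7). Since $n^{-1/2}\tau^{-4}=\tau$, there is a constant $B_k$ such that

$$
\big|\Gamma-\big(Tu(T)-\lambda u'(T)\big)\big|\le B_k\tau,\qquad\lambda=\frac V{V+\tau^2}. \tag{8}
$$

By (4) and (6),

$$Tu(T)-\lambda u'(T)=\lambda(\psi_0(T)-\delta)+(1-\lambda)Tu(T)\in[-\delta,1-\delta].$$

If $\epsilon=1$, then $\psi=\delta$. Otherwise,

$$0\le\epsilon\delta-B_k\tau\le\psi\le1-\epsilon(1-\delta)+B_k\tau\le1.$$

Proposition 1 now gives exactness, and order invariance is clear from (3). Finally,

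$$|\psi-\psi_0(T)|\le\epsilon+B_k\tau+(1-\lambda)|u'(T)|.$$

This proves (5), because $(V+\tau^2)(1+T^2)=\tau^2+V+nU^2$. ∎

We record two consequences of (2) and (5). If $P^kf\ne0$, then $\psi\to1$ in probability. If $P^kf=0$ and $v=P\dot f^2>0$, then

$$
\psi-\mathbf 1\Big\{\Big|n^{-1/2}\sum_i\dot f(X_i)\Big|>z\sqrt v\Big\}\to0\quad\text{in probability}. \tag{9}
$$

*Proof of Corollary 5.* Exactness follows from Theorem 4. Let the subscript $c$ denote statistics computed from $f_c$. Applying (2) to the finitely many kernels $f^{(j)}$ gives

$$\sup_c\sqrt n\,|U_c-m(c)|=O_P(1).$$

Fix $R$. Uniformly over $|c-\theta|\le R/\sqrt n$, differentiability of the $a_j$ gives

$$\sqrt n\,U_c=m'(\theta)\sqrt n\,(c-\hat\theta)+o_P(1),\qquad V_c=m'(\theta)^2\sigma^2+o_P(1).$$

On this range, therefore, $|T_c|=\sqrt n\,|c-\hat\theta|/\sigma+o_P(1)$ and, by (5), $\psi_c=\psi_0(T_c)+o_P(1)$. These two conclusions remain true if $R=R_n\to\infty$ slowly enough.

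Outside this range, the assumptions on $m$ imply $\inf_c nU_c^2\to\infty$ in probability. Since $V_c\le k^2$, (5) gives $\psi_c\to1$ uniformly there.

Both inclusions follow, because $\psi_0$ is zero for $|t|\le z-\tau$ and one for $|t|\ge z+\tau$, and $\xi\in(0,1)$ almost surely. ∎

## B Proofs of Theorems 6 and 7

We use a standard fact [22]. If real polynomials in $d$ variables have no common nonconstant factor, their common real zero set is a finite union of manifolds of dimension at most $d-2$.

*Proof of Theorem 6.* Clearly (c) implies (a).

**(a) implies (b).** Let $m\in\Omega\setminus M_c$ and choose $P$ with mean $m$. By consistency, $P^n\psi_{n,c}\ne\delta$ for some $n$. By Lemma 2, $m$ is outside the Zariski closure of $M_c$. Hence $M_c$ is the common zero set in $\Omega$ of $I(M_c)$. This ideal has finitely many generators, and the sum of their squares is the required polynomial.

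**(b) implies (c).** If $M_c$ is empty, always reject $c$. Otherwise $M_c$ is a $C^1$ manifold of dimension $d-1$, and $I(M_c)\ne\{0\}$ by (b). Choose a nonzero $F\in I(M_c)$ of least degree.

We claim that $F$ divides every $F'\in I(M_c)$. Let $D=\gcd(F,F')$. The common zeros of $F/D$ and $F'/D$ have dimension at most $d-2$, so their complement is dense in $M_c$. The polynomial $D$ vanishes on that dense subset, and hence on $M_c$. By minimality, $D$ is a scalar multiple of $F$, proving the claim.

Together with (b), the claim shows that $M_c$ is exactly the zero set of $F$ in $\Omega$. Minimality also makes $F$ square-free, so $F$ and its partial derivatives have no common nonconstant factor. Hence $N_c=\{m\in M_c:\nabla F(m)=0\}$ has dimension at most $d-2$.

In each monomial of $F$, replace the factors by coordinates of distinct observations, and then symmetrize. After rescaling $F$, this gives a kernel with $|f|\le1$ and $P^kf=F(\mu(P))$. Apply Algorithm 1 to $f$. The tests are exact and order-invariant, and they are consistent whenever $\mu(P)\notin M_c$.

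If $\mu=\mu(P)\in M_c\setminus N_c$, then $\nabla F(\mu)$ and $\nabla g(\mu)$ are nonzero normals to $M_c$. Thus $\dot f(x)=\nabla F(\mu)\cdot(x-\mu)$ is a nonzero multiple of $\dot\theta$, and (9) gives efficiency. ∎

*Proof of Theorem 7.* Suppose that an exact test $\psi$ violates (a). Symmetrizing $\psi-\delta$ gives a kernel whose polynomial vanishes on $\mathcal P_0$ but not on all of $\mathcal P$. Choose such a kernel $f$ of least order $k$. Since $\mathcal P_0$ is nonempty, $k\ge1$.

Take $Q\in\mathcal P$ with $Q^kf\ne0$, and define

$$H(P)=(Q\otimes P^{k-1})f.$$

This polynomial has order $k-1$, and $H(Q)\ne0$. By minimality, it does not vanish identically on $\mathcal P_0$.

Let $P\in\mathcal P_0$ satisfy $H(P)\ne0$. The influence function at $P$ satisfies $Q\dot f=kH(P)\ne0$. Since $Q\ll P$, it is nonzero in $L^2(P)$. Differentiating the identity $P_t^kf=0$ along null paths shows that $\dot f$ is orthogonal to all their scores. If the null is a hypersurface at $P$, then $\dot f$ is therefore a nonzero multiple of its normal. By (9), Algorithm 1 applied to the rescaled kernel is efficient at $P$. ∎

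## C Proof of Theorem 8

Let $\mathcal V$ be the linear span of the functions $H(y-\nabla)u(y)$, where $H\in J_r$ for some $r$ and $u\in C_c^\infty(\mathbb R^d)$. The operators $y_a-\partial_a$ commute, and

$$H(y-\nabla)u=\phi^{-1}H(-\nabla)(\phi u).$$

We first approximate the Gaussian test using $\mathcal V$, and then realize elements of $\mathcal V$ by fair bets.

**Lemma 9.** *Assume (i) and (ii). For every $\epsilon>0$ there is $q\in\mathcal V$, with values in a compact subinterval of $(-\delta,1-\delta)$, such that $\mathbb E|\delta+q(G)-\psi_\infty(G)|<\epsilon$.*

*Proof.* Put $w=(\psi_\infty-\delta)\phi$. Then

$$\int e^{h\cdot x}w(x)\,dx=e^{|h|^2/2}(\pi(h)-\delta).$$

Since $J$ is an ideal, (ii) implies that $H_r(h)=\int(h\cdot x)^rw(x)\,dx$ belongs to $J_r$ for every $r$.

Let $\phi_s$ be the density of $\sqrt s\,G$. For $s,t>0$ with $a=s+t^2<1$, define

$$w_{s,t}(y)=\int\phi_s(y-tx)\,w(x)\,dx.$$

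We have $-\delta\phi_a\le w_{s,t}\le(1-\delta)\phi_a$. So $w_{s,t}/\phi$ is continuous and vanishes at infinity. We claim that it is a uniform limit of elements of $\mathcal V$. By the Hahn–Banach and Riesz theorems, it suffices to show that every finite signed measure $\nu$ annihilating $\mathcal V$ also annihilates $w_{s,t}/\phi$.

Define

$$R(x)=\int\frac{\phi_s(y-x)}{\phi(y)}\,d\nu(y).$$

Maximizing the modulus of the integrand over $y$ shows that $R$ extends to an entire function with

$$
|R(x+ix')|\le C\exp\Big(\frac{|x|^2}{2(1-s)}+\frac{|x'|^2}{2s}\Big). \tag{10}
$$

Since $s<1$, every derivative of $\phi_s$ divided by $\phi$ vanishes at infinity. Multiplying $\phi_s$ by smooth cutoffs therefore shows that $\phi^{-1}H_r(-\nabla)\phi_s$ is a uniform limit of elements of $\mathcal V$. Integrating against $\nu$ gives $(H_r(\nabla)R)(0)=0$.

By (10) and $|w|\le\phi$, the function

$$\Psi(\zeta)=\int R(\zeta x)\,w(x)\,dx$$

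is holomorphic on the ellipse $(\operatorname{Re}\zeta)^2/(1-s)+(\operatorname{Im}\zeta)^2/s<1$. Its $r$-th derivative at zero is $(H_r(\nabla)R)(0)=0$. Hence $\Psi$ vanishes on the ellipse, which contains $t$. By Fubini's theorem, $\int w_{s,t}\phi^{-1}\,d\nu=\Psi(t)=0$, proving the claim.

Because $\phi_a/\phi\le a^{-d/2}$, the function $a^{1+d/2}w_{s,t}/\phi$ takes values in $[-a\delta,a(1-\delta)]$. As $t\uparrow1$ with $0<s<1-t^2$, we have $a^{1+d/2}w_{s,t}\to w$ in $L^1(\mathbb R^d)$. Choose $t$ close to one, and then choose $q\in\mathcal V$ uniformly close to $a^{1+d/2}w_{s,t}/\phi$. ∎

Write $Z=n^{-1/2}\sum_iX_i$ and $S=n^{-1}\sum_iX_iX_i^\top$.

**Lemma 10.** *Let $H\in J_r$, let $u\in C_c^\infty(\mathbb R^d)$, and let $\chi$ be a smooth function on symmetric matrices. For large $n$ there is a statistic $\Gamma_n$ with expectation zero whenever the mean is in $M$, such that, uniformly on $K^n$,*

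$$\Gamma_n=\chi(S)\,\big[H(y-S\nabla)u\big](Z)+O(n^{-1/2}).$$

*Proof.* Choose $F(\mu)=\sum_{r\le|\alpha|\le k}F_\alpha\mu^\alpha$ in $I(M)$ with degree-$r$ part $H$. For a statistic $D$ of $m-1$ observations, define statistics of $m$ observations by

$$
L_0D=\frac1m\sum_{i=1}^mD(X_{-i}),\qquad L_aD=\frac{\sqrt n}m\sum_{i=1}^mX_{i,a}\,D(X_{-i})\quad(1\le a\le d).
$$

Under any distribution with mean $\mu$, we have $\mathbb EL_0D=\mathbb ED$ and $\mathbb EL_aD=\sqrt n\,\mu_a\,\mathbb ED$.

On subsamples, keep the normalizations $n^{-1/2}$ and $n^{-1}$ in $Z$ and $S$. Start from $D=u(Z)\chi(S)$ on $n-k$ observations, and set

$$
\Gamma_n=\sum_\alpha F_\alpha\,n^{(r-|\alpha|)/2}\,L_1^{\alpha_1}\cdots L_d^{\alpha_d}L_0^{k-|\alpha|}D. \tag{11}
$$

Its expectation is $n^{r/2}F(\mu)\,\mathbb ED$, which vanishes under the null.

For the approximation, let $Y_\beta=n^{-1}\sum_iX_i^\beta$ for $|\beta|\ge2$. These moments are bounded and include the entries of $S$. Call a statistic of $n-j$ observations, with $j\le k$ fixed, *regular* if for every $N$ it has a uniform expansion

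$$\sum_{l<N}n^{-l/2}w_l(Z,Y)+O(n^{-N/2}).$$

Here each $w_l$ is smooth, does not depend on $n$, involves finitely many $Y_\beta$, and has compact support in $Z$. The initial statistic $D$ is regular.

Removing $X_i$ changes $Z$ by $-X_i/\sqrt n$ and $Y_\beta$ by $-X_i^\beta/n$. Expand a coefficient $w$ in these changes, to arbitrarily high order. Apart from $w$ itself, every term is a constant multiple of $n^{-p/2}X_i^\gamma$ times a derivative of $w$, with $p\ge1$ and $|\gamma|\ge1$.

Now multiply by $X_{i,a}/\sqrt n$ and sum over $i$. The first term gives $Z_aw$. Each other term gives a multiple of $n^{(1-p)/2}Y_{\gamma+e_a}$ times a derivative of $w$. In particular, the terms with $p=1$ sum to $-(S\nabla_Zw)_a$. Remainders grow by at most a factor $O(\sqrt n)$, which is harmless because the order is arbitrary. The remaining factor $n/m$ has an expansion in $1/n$ with leading term one.

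Thus $L_a$ preserves regularity and acts on the leading coefficient as $Z_a-(S\nabla_Z)_a$. The same expansion shows that $L_0$ preserves regularity and leaves the leading coefficient unchanged. Regular statistics are uniformly bounded, so the terms of (11) with $|\alpha|>r$ are $O(n^{-1/2})$. The terms with $|\alpha|=r$ give the stated expression. ∎

*Proof of Theorem 8.* For any test $\psi_n$, the function $\pi_n(h)=P_{n,h}^n\psi_n$ is a polynomial. For complex $h$, the Cauchy–Schwarz inequality gives

$$|\pi_n(h)|\le(1+|h|^2/n)^{n/2}\le e^{|h|^2/2}.$$

By Montel's theorem and the identity theorem, pointwise convergence on $\mathbb R^d$ therefore implies locally uniform convergence on $\mathbb C^d$, and hence convergence of all Taylor coefficients.

**Necessity.** The experiments $(P_{n,h}^n)$ are locally asymptotically normal with identity information. Every pointwise limit of their power functions is thus a power function in the Gaussian shift experiment [23, Theorem 15.1]. This is (i).

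Apply Lemma 2 with $d\nu_j=x_j\,dP$. It shows that, for each $r$,

$$\mu\mapsto n^{-r/2}\big(\pi_n(\sqrt n\,\mu)-\delta\big)$$

belongs to $I(M)$. Truncate this polynomial after degree $r$. The terms of lower degree tend to zero, so the truncation converges to the degree-$r$ Taylor term of $\pi-\delta$. The truncations of elements of $I(M)$ form a finite-dimensional linear space, which is closed. The limit is therefore such a truncation, and so it belongs to $J_r$. This is (ii).

**Sufficiency.** Take $q=\sum_jH^{(j)}(y-\nabla)u_j$ from Lemma 9, and define

$$q_S=\sum_jH^{(j)}(y-S\nabla)u_j.$$

As $S$ tends to the identity, $q_S\to q$ uniformly. Choose a smooth $\chi$ with values in $[0,1]$, equal to one at the identity and supported in a small neighborhood of it. Then $\chi(S)q_S(y)$ stays in a compact subinterval of $(-\delta,1-\delta)$ for all $S$ and $y$.

Adding $\delta$ to the sum of the statistics from Lemma 10 gives

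$$\psi_n=\delta+\chi(S)\,q_S(Z)+O(n^{-1/2})$$

uniformly over samples. For large $n$, this statistic lies in $[0,1]$ and is an exact test. For the remaining $n$, use the constant test $\delta$.

Under $P_{n,h}$, the vector $Z$ converges in distribution to $G+h$, and $S$ converges in probability to the identity. So the power tends to $\delta+\mathbb Eq(G+h)$, locally uniformly in $h$. By Lemma 9 and the Cauchy–Schwarz inequality, this limit differs from $\pi(h)$ by at most $e^{|h|^2/2}\sqrt\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly with $n$ completes the proof. ∎
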